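# A Short Proof of the Bias Bound for Client-only Distributed Sampling over a Network

Claude

*Autonomous unpublished manuscript*

## Abstract

The client-only Gibbs sampler of Yuan, Fan, Liang and Chen (2025) approximates a target $\pi\propto\exp(-\sum_{i=1}^n f_i)$ by averaging $n$ local variables that are coupled along the edges of a graph. Their main theorem bounds the total variation distance between $\pi$ and the law $\bar\pi$ of this average. We give a short elementary proof. Jensen's inequality and one tangent-plane inequality show that $\bar\pi\ge e^{-n\beta d\eta/(2\gamma)}\pi$ pointwise. Here $\beta$ is the smoothness constant, $d$ the dimension, $\eta$ the coupling parameter and $\gamma$ the spectral gap. This implies the original theorem for all values of the parameters, with no loss in the constant. The proof uses neither strong convexity nor a logarithmic Sobolev inequality.

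## 1 Introduction

Suppose that $n$ clients wish to draw a sample from

$$\pi(x)\propto e^{-V(x)},\qquad V(x)=\sum_{i=1}^n f_i(x),\qquad x\in\mathbb R^d, \tag{1}$$

where only client $i$ knows $f_i$. Yuan et al. (2025) do this without a server. They give each client its own copy $x_i$ of the variable and run a blocked Gibbs sampler on

$$\hat\pi(x_1,\dots,x_n)\propto\exp\Big(-\sum_{i=1}^n f_i(x_i)-\frac1{2\eta}\sum_{i<j}\sigma_{ij}\|x_i-x_j\|^2\Big), \tag{2}$$

where $\Sigma=(\sigma_{ij})$ is the weight matrix of the network. The law $\bar\pi$ of $\frac1n\sum_i x_i$ under $\hat\pi$ generally differs from $\pi$, so the method has a bias.

Their main result, Theorem 5.4, controls this bias. Suppose that the $f_i$ are $\alpha$-strongly convex and $\beta$-smooth with a common minimizer, and let $\lambda_2$ be the second largest eigenvalue of $\Sigma$. The theorem states that

$$\mathrm{TV}(\bar\pi,\pi)=O(\sqrt R),\qquad R:=\frac{n\beta^2d}{\alpha}\left(\frac{n-1}{\alpha+\frac n\eta(1-\lambda_2)}+\frac{\eta^2\beta^2}{(1-\lambda_2)^2\alpha}\right). \tag{3}$$

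With constants tracked, their estimates read $\mathrm{KL}(\pi\|\bar\pi)\le R$ and $\mathrm{TV}(\bar\pi,\pi)\le\sqrt{R/2}$.

The original proof first uses the preservation of strong log-concavity under marginalization to obtain a logarithmic Sobolev inequality for $\bar\pi$. It then differentiates the marginal density and bounds a relative Fisher information. That step needs the mode of a conditional distribution, a contraction estimate for this mode, and two applications of a moment bound for strongly log-concave measures. Pinsker's inequality ends the argument.

Our proof uses none of these tools. The density $\bar\pi$ is proportional to a Gaussian average $q(x)=\mathbf E\exp(-\sum_i f_i(x+Z_i))$. Place the common minimizer at the origin and set $h=\beta\eta/(2(1-\lambda_2))$. We show that

$$q(x)\ge e^{-(n-1)dh}\,e^{-V(x)}\qquad\text{and}\qquad q\big((1+h)x\big)\le e^{-V(x)}.$$

Integrating the second inequality bounds the normalizing constant of $q$. The first then gives $\bar\pi\ge e^{-ndh}\pi$.

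The contributions are as follows.

- We prove this pointwise bound from first principles (Theorem 5.1) and deduce (3) in both its TV and KL forms (Corollary 5.2).
- The resulting TV bound is linear in $\eta$, whereas (3) is of order $\sqrt\eta$ for small $\eta$. It also does not depend on $\alpha$.
- As a by-product, the sampler can use a larger $\eta$, which lowers its iteration complexity (Proposition 5.3).

## 2 Related works

**Bias bounds over networks.** Yuan et al. (2023) studied Gibbs sampling for (2) and bounded the bias in special two-node cases. The only earlier proof of (3) that we know is that of Yuan et al. (2025). We keep its first step, which separates the average of the local variables from their disagreement.

**Bias bounds with a server.** The closest earlier technique comes from data augmentation with a central variable (Vono et al., 2020; 2022; Plassier et al., 2021). For centered, smooth, strongly convex potentials and a sufficiently small coupling variance, Vono et al. (2022, Section 3) prove a TV bound whose leading term is linear in that variance. They compare the smoothed and original potentials pointwise and then estimate the ratio of normalizing constants. Lee et al. (2021) make a similar comparison for a modified two-node model.

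We follow this general plan. In those works the comparison is made at a single point, which leaves a squared gradient in the exponent. Controlling that term takes concentration estimates and a small coupling parameter. The new step here is to compare $q((1+h)x)$ with $e^{-V(x)}$, so that the squared gradient cancels.

**Convexity and dilation.** The individual ingredients are standard. Co-coercivity of the gradient goes back to Baillon & Haddad (1977). Chewi & Wibisono (2026, Lemma 6) bound the Gaussian smoothing of a single log-concave density using convexity and sub-Gaussianity of the score. Dilation about the mode is a classical way to estimate log-concave integrals; see Liu & Chewi (2026, Lemma 5.7) for a recent use.

## 3 Preliminaries

### 3.1 Problem setting

Let $\eta>0$. We take $n\ge2$, since $\bar\pi=\pi$ when $n=1$.

**Assumption 3.1.** Each $f_i$ is differentiable, convex and $\beta$-smooth, that is,

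$$0\le f_i(x+z)-f_i(x)-\langle\nabla f_i(x),z\rangle\le\frac\beta2\|z\|^2\qquad\text{for all }x,z\in\mathbb R^d.$$

The $f_i$ have a common minimizer, and $\int e^{-V}<\infty$.

**Assumption 3.2.** The matrix $\Sigma$ is symmetric and doubly stochastic. The graph with edges $\{i,j\}$, for $i\ne j$ and $\sigma_{ij}>0$, is connected. Hence $\gamma:=1-\lambda_2>0$.

Both follow from Assumptions 5.1 and 5.2 of Yuan et al. (2025), which also require strong convexity and a bipartite graph.

### 3.2 Notation

We identify distributions with their densities and write $\mathrm{TV}(\mu,\nu)=\int(\nu-\mu)_+$ and $\mathrm{KL}(\mu\|\nu)=\int\mu\log(\mu/\nu)$. Vectors in $\mathbb R^{nd}$ are written in blocks, $z=(z_1,\dots,z_n)$. Put

$$L=(\mathbf I_n-\Sigma)\otimes\mathbf I_d,\qquad H=\Big\{z\in\mathbb R^{nd}:\sum_i z_i=0\Big\}.$$

Then $z^TLz=\sum_{i<j}\sigma_{ij}\|z_i-z_j\|^2$. The subspace $H$ has dimension $(n-1)d$ and is invariant under $L$. The eigenvalues of $L$ on $H$ are at least $\gamma$.

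### 3.3 Background

Let $Z$ be the centered Gaussian vector on $H$ with density proportional to $\exp(-z^TLz/(2\eta))$. Its covariance has $(n-1)d$ nonzero eigenvalues, each at most $\eta/\gamma$. Therefore, for every $g\in\mathbb R^{nd}$,

$$\mathbf E\|Z\|^2\le\frac{(n-1)d\eta}{\gamma},\qquad \mathbf E\,e^{-\langle g,Z\rangle}=e^{\frac12\mathrm{Var}\langle g,Z\rangle}\le e^{\frac{\eta}{2\gamma}\|g\|^2}. \tag{4}$$

We also need a special case of co-coercivity (see Nesterov, 2004, Theorem 2.1.5), whose proof we include.

**Lemma 3.3.** *If $f$ is convex, $\beta$-smooth and minimized at $0$, then $\|\nabla f(x)\|^2\le\beta\langle\nabla f(x),x\rangle$ for all $x$.*

*Proof.* Let $g=\nabla f(x)$. Use in turn convexity at $x$, smoothness at $0$, minimality of $0$, and smoothness at $x$:

$$f(x)+\Big\langle g,\frac g\beta-x\Big\rangle\le f\Big(\frac g\beta\Big)\le f(0)+\frac{\|g\|^2}{2\beta}\le f\Big(x-\frac g\beta\Big)+\frac{\|g\|^2}{2\beta}\le f(x).\qquad\square$$

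## 4 Analysis of a Two-node Example

This section illustrates the change of variables and the rate to expect. The general proof does not depend on it.

Take $n=2$ and $\sigma_{12}=1$, and write $(x_1,x_2)=(x+w,x-w)$. The penalty in (2) becomes $2\|w\|^2/\eta$, so

$$\bar\pi(x)\propto\mathbf E\,e^{-f_1(x+W)-f_2(x-W)},\qquad W\sim\mathcal N\big(0,\tfrac\eta4\mathbf I_d\big).$$

Now let $d=1$, $f_1(x)=x^2/2$ and $f_2(x)=x^2$. The joint potential is $\frac32x^2-xw+\frac12(3+4/\eta)w^2$. Integrating out $w$ shows that $\bar\pi$ is a centered Gaussian with precision $3-\eta/(4+3\eta)$, while $\pi$ has precision $3$. Thus $\mathrm{TV}(\bar\pi,\pi)=\Theta(\eta)$ as $\eta\to0$, and no general bound can be of smaller order in $\eta$.

## 5 Analysis of Distributed Sampling over Connected Graphs

The following theorem attains this order on every connected graph.

**Theorem 5.1.** *Under Assumptions 3.1 and 3.2, let $u=\dfrac{n\beta d\eta}{2\gamma}$. Then $\bar\pi(x)\ge e^{-u}\pi(x)$ for all $x\in\mathbb R^d$. Consequently,*

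$$\mathrm{KL}(\pi\|\bar\pi)\le u,\qquad \mathrm{TV}(\bar\pi,\pi)\le1-e^{-u}\le u.$$

*Proof.* Translate so that the common minimizer is $0$, and put $h=\beta\eta/(2\gamma)$, so that $u=ndh$.

The map $(x,z)\mapsto(x+z_1,\dots,x+z_n)$ is a linear bijection from $\mathbb R^d\times H$ to $\mathbb R^{nd}$. In these coordinates the average is $x$ and the penalty in (2) is $z^TLz/(2\eta)$. Integrating out $z$ gives

$$\bar\pi(x)\propto q(x):=\mathbf E\exp\Big(-\sum_i f_i(x+Z_i)\Big).$$

By Jensen's inequality, smoothness, $\mathbf EZ=0$ and (4),

$$-\log q(x)\le\mathbf E\sum_i f_i(x+Z_i)\le V(x)+\frac\beta2\mathbf E\|Z\|^2\le V(x)+(n-1)dh. \tag{5}$$

For the other direction, fix $x$ and let $g=(\nabla f_1(x),\dots,\nabla f_n(x))$. Convexity at $x$ and Lemma 3.3 give

$$\sum_i f_i(x+hx+Z_i)\ \ge\ V(x)+h\sum_i\langle g_i,x\rangle+\langle g,Z\rangle\ \ge\ V(x)+\frac{\eta}{2\gamma}\|g\|^2+\langle g,Z\rangle .$$

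Hence, by (4),

$$q\big((1+h)x\big)\le e^{-V(x)}\,e^{-\frac\eta{2\gamma}\|g\|^2}\,\mathbf E\,e^{-\langle g,Z\rangle}\le e^{-V(x)}. \tag{6}$$

Integrating (6) over $x$ yields $\int q\le(1+h)^d\int e^{-V}\le e^{dh}\int e^{-V}$. In particular, (2) is normalizable. Together with (5), this gives

$$\bar\pi(x)=\frac{q(x)}{\int q}\ \ge\ \frac{e^{-(n-1)dh}\,e^{-V(x)}}{e^{dh}\int e^{-V}}=e^{-u}\pi(x).$$

Finally, integrate $\pi\log(\pi/\bar\pi)\le u\pi$ and $(\pi-\bar\pi)_+\le(1-e^{-u})\pi$. $\square$

To recover the original statement, it remains to compare $u$ with $R$.

**Corollary 5.2** (Theorem 5.4 of Yuan et al. (2025)). *Under Assumptions 3.1 and 3.2, suppose that each $f_i$ is $\alpha$-strongly convex. Then for every $\eta>0$, with $R$ as in (3),*

$$\mathrm{KL}(\pi\|\bar\pi)\le R,\qquad\mathrm{TV}(\bar\pi,\pi)\le\sqrt{R/2}.$$

*Proof.* Put $\kappa=\beta/\alpha\ge1$ and $s=\alpha\eta/\gamma$. Since $n\ge2$,

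$$R=2\kappa u\Big(\frac{n-1}{n+s}+\kappa^2s\Big)\ge2u\Big(\frac1{2+s}+s\Big)\ge u.$$

By Cauchy–Schwarz, $1-e^{-u}=\int_0^ue^{-t}\,\mathrm dt\le\sqrt{u/2}$. Both claims now follow from Theorem 5.1. $\square$

Our (2) counts each edge once, as does equation (16) of Yuan et al. (2025). Their equation (19), read literally, counts each edge twice. That convention replaces $u$ by $u/2$ in Theorem 5.1, so Corollary 5.2 holds under either reading. This completes the proof of (3).

We next record what the sharper bound means for the algorithm. Suppose that the graph is bipartite with parts $A$ and $B$. Starting from $x_A^0\sim\nu_0^A$, the blocked Gibbs sampler draws $x_B^k\sim\hat\pi(\cdot\mid x_A^k)$ and then $x_A^{k+1}\sim\hat\pi(\cdot\mid x_B^k)$. Let $D=\mathrm{KL}(\nu_0^A\|\hat\pi^A)<\infty$, where $\hat\pi^A$ is the marginal of $\hat\pi$ on $A$.

**Proposition 5.3.** *Assume the hypotheses of Corollary 5.2 on a bipartite graph. Let $\epsilon\in(0,1]$ and $\eta=\epsilon\gamma/(n\beta d)$. With exact conditional sampling, the law of $\frac1n\sum_i x_i^K$ is within TV distance $\epsilon$ of $\pi$ whenever*

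$$K\ge1+\frac{n\beta d}{2\alpha\epsilon\gamma}\log\Big(1+\frac{2D}{\alpha\eta\epsilon^2}\Big).$$

*Proof.* See Appendix A, which combines Theorem 5.1 with a standard coupling argument. $\square$

Thus $\tilde O(n\kappa d/(\epsilon\gamma))$ iterations suffice. Proposition 5.5 of Yuan et al. (2025) gives $\tilde O(n^2\kappa^2d/(\epsilon^2\gamma))$.

*Remark* 5.4 (Distinct minimizers). Suppose only that $0$ minimizes $V$, and put $b_i=\nabla f_i(0)$, so that $\sum_ib_i=0$. Applying Lemma 3.3 to $f_i-\langle b_i,\cdot\rangle$ and summing over $i$ gives

$$\|g\|^2\le2\|g-b\|^2+2\|b\|^2\le2\beta\sum_i\langle g_i,x\rangle+2\|b\|^2.$$

The argument for (6) then yields $q((1+2h)x)\le\exp(-V(x)+\eta\|b\|^2/\gamma)$, and (5) is unchanged. So Theorem 5.1 holds without a common minimizer, with $u$ replaced by $\frac\eta\gamma\big(\frac{(n+1)\beta d}2+\|b\|^2\big)$.

## 6 Conclusions

The bias bound for client-only distributed sampling follows from two pointwise estimates on one Gaussian average. Smoothness gives the lower estimate. Convexity gives the upper one, after a dilation chosen to cancel the Gaussian moment generating function. The resulting bound needs no strong convexity and has the optimal order in $\eta$. We have not determined whether its dependence on $n$, $d$ and $\gamma$ is optimal.

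## A Appendix: Proof of Proposition 5.3

Theorem 5.1 and Corollary 5.2 do not use this appendix. The coupling below adapts the known Wasserstein contraction of split Gibbs and proximal samplers (Vono et al., 2022; Lee et al., 2021; Chen et al., 2022).

We use the following inequalities (Bakry & Émery, 1985; Otto & Villani, 2000). If $-\log\rho$ is $\mu$-strongly convex, then for every density $\nu$,

$$\frac\mu2W_2^2(\nu,\rho)\le\mathrm{KL}(\nu\|\rho)\le\frac1{2\mu}\mathbf E_\nu\Big\|\nabla\log\frac\nu\rho\Big\|^2, \tag{7}$$

where $W_2$ is the 2-Wasserstein distance.

**One update.** Let $w_i=\sum_{j\ne i}\sigma_{ij}\in(0,1]$. Node $i$ is resampled from $\rho_{i,v_i}$, where

$$\rho_{i,v}(y)\propto\exp\Big(-f_i(y)-\frac{w_i}{2\eta}\|y-v\|^2\Big),\qquad v_i=\frac1{w_i}\sum_{j\ne i}\sigma_{ij}x_j .$$

This potential is $(\alpha+w_i/\eta)$-strongly convex, and $\nabla\log(\rho_{i,v}/\rho_{i,v'})=w_i(v-v')/\eta$. Hence (7) gives

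$$W_2(\rho_{i,v},\rho_{i,v'})\le\frac{\|v-v'\|}{1+\alpha\eta},\qquad\mathrm{KL}(\rho_{i,v}\|\rho_{i,v'})\le\frac{w_i}{2\eta}\|v-v'\|^2. \tag{8}$$

For two configurations $x_A$ and $x_A'$, Jensen's inequality gives

$$\sum_{b\in B}w_b\|v_b-v_b'\|^2\le\sum_{a\in A}w_a\|x_a-x_a'\|^2, \tag{9}$$

and the same holds with $A$ and $B$ exchanged.

**Contraction.** Let $\nu_k$ be the law of $(x_A^k,x_B^k)$. The chain rule gives $\mathrm{KL}(\nu_0\|\hat\pi)=D$. The potential of $\hat\pi$ is $\alpha$-strongly convex, so $W_2^2(\nu_0,\hat\pi)\le2D/\alpha$ by (7).

Run a stationary copy $y^k$ of the chain, coupled optimally with $x^k$ at time $0$. At each half-step, couple the updates optimally at each node and independently across nodes. By (8) and (9), each half-step multiplies the expected weighted squared distance by at most $(1+\alpha\eta)^{-2}$. Therefore

$$\Delta_k:=\sum_{a\in A}w_a\,\mathbf E\|x_a^k-y_a^k\|^2\le(1+\alpha\eta)^{-4k}\,\frac{2D}\alpha .$$

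**Conclusion.** Joint convexity of KL, its additivity over products, (8) and (9) show that the KL divergence of the law of $x_B^k$ from that of $y_B^k$ is at most $\Delta_k/(2\eta)$. A single Markov kernel maps these two laws to $\nu_{k+1}$ and $\hat\pi$. Since $\alpha\eta\le\gamma/n\le1$, we also have $1+\alpha\eta\ge e^{\alpha\eta/2}$. By data processing and the choice of $K$,

$$\mathrm{KL}(\nu_K\|\hat\pi)\le\frac{\Delta_{K-1}}{2\eta}\le\frac D{\alpha\eta}\,e^{-2\alpha\eta(K-1)}\le\frac{\epsilon^2}2 .$$

Pinsker's inequality, $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$, shows that the law of the average is within $\epsilon/2$ of $\bar\pi$. Theorem 5.1 gives $\mathrm{TV}(\bar\pi,\pi)\le u=\epsilon/2$, and the triangle inequality finishes the proof. $\square$
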